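# A Continuous Mapping Proof of the Delta Method for Functional Spectral Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Hu's *Asymptotics of Functional Spectral Component Analysis*, which finds the limit law of an estimated holomorphic function of an estimated operator. I place the estimator, its target and its scaled error in one triangular $2\times2$ operator matrix. The theorem then follows by applying the continuous mapping theorem to this matrix and reading off a corner. No derivative is computed and no remainder is estimated. The argument covers all bounded operators and all limit laws, and it shows that a rate for the estimated function is needed only for centering.

**Keywords:** Continuous mapping theorem, delta method, holomorphic functional calculus, block operator matrix, functional data

## 1 Introduction

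Eigenprojections, regularized inverses and many other objects in functional data analysis have the form $f(A)$, where $f$ is holomorphic and $A$ is an operator to be estimated. Hu (n.d.) calls $A$ a *base operator* and the study of such objects *functional spectral component analysis (FSCA)*. The central result of that paper, its Theorem 1, turns a limit law for $r_T(\widehat A-A)$ into one for $r_T(f_T(\widehat A)-f(A))$, where $f_T$ is a possibly random approximation of $f$.

The established route to such results is linearization. Cupidon et al. (2007, Theorem 3.1) treated a fixed function of the sample covariance operator by an expansion with a quadratic remainder. Gilliam et al. (2009) obtained the Fréchet derivative at a general bounded operator. Hu differentiates the resolvent, passes the derivative through a contour integral and invokes the functional delta method.[^1] For self-adjoint operators, Koltchinskii (2017) and Bae & Polonik (2026) give quantitative remainder bounds.

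Hu also observes that the theory is simpler for strongly dependent data. There the rescaled base operator itself has a random limit, so the continuous mapping theorem suffices. In this paper I show that the general theorem is of this simpler kind as well, once the base operator is enlarged. Indeed,

$$
\widehat M=\begin{pmatrix}\widehat A& r_T(\widehat A-A)\\0&A\end{pmatrix}
\quad\text{converges in distribution to}\quad
M=\begin{pmatrix}A&\Xi\\0&A\end{pmatrix},
\tag{1}
$$

where $\Xi$ is the limit of $r_T(\widehat A-A)$. The upper right corner of $f(\widehat M)$ is exactly $r_T(f(\widehat A)-f(A))$, and that of $f(M)$ is the asserted limit.

The algebra behind this is known. Triangular block matrices are a standard way to compute derivatives of matrix functions (Mathias 1996, Higham 2008). The similarity used below comes from noncommutative function theory, where it serves to deduce analyticity from continuity or local boundedness (Helton et al. 2011, Kaliuzhnyi-Verbovetskyi & Vinnikov 2014). My contribution is to apply it to the random matrix in (1), so that neither differentiability nor the abstract delta method is needed.

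[^1]: My comparison is with the derivation in Section 4.1 of that paper. I have not seen its supplement.

## 2 Preliminaries

Let $\mathbb H$ be a complex Hilbert space, and let $\mathcal L(\mathbb H)$ be its bounded operators with the operator norm. Operators on a real Hilbert space are identified with their complexifications.

Fix an open set $D\subset\mathbb C$. Fix also a contour $\Gamma$ in $D$, meaning a finite collection of closed, piecewise continuously differentiable paths whose total winding number is zero about every point outside $D$. The contour *surrounds* a set if it avoids the set and has winding number one about each of its points. The space $C(\Gamma)$ of continuous complex functions on $\Gamma$ carries the norm $\|g\|_\Gamma=\sup_{z\in\Gamma}|g(z)|$.

Let $\mathcal A$ be a complex Banach algebra with unit $I$. For the main theorem, $\mathcal A$ is $\mathcal L(\mathbb H)$ or $\mathcal L(\mathbb H\oplus\mathbb H)$. The invertible elements of $\mathcal A$ form an open set on which inversion is continuous (Rudin 1991, Theorem 10.12). Hence the resolvent $R_B(z)=(zI-B)^{-1}$ is continuous off the spectrum $\sigma(B)$. It vanishes at infinity, since $R_B(z)=z^{-1}(I-B/z)^{-1}$.

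Write $\mathcal A_\Gamma$ for the set of $B\in\mathcal A$ such that $\Gamma$ surrounds $\sigma(B)$. For $g\in C(\Gamma)$ and $B\in\mathcal A_\Gamma$, put

$$
\Phi(g,B)=\frac1{2\pi i}\oint_\Gamma g(z)R_B(z)\,\mathrm dz,
\tag{2}
$$

and put $\Phi(g,B)=0$ for all other $B$. When $g$ is holomorphic on $D$ and $B\in\mathcal A_\Gamma$, formula (2) is the definition of $g(B)$.

The following classical fact is the only analytic input. Its short proof is included with the others at the end of the paper.

**Lemma 1.** *The set $\mathcal A_\Gamma$ is open, and $\Phi$ is continuous at every point of $C(\Gamma)\times\mathcal A_\Gamma$.*

Limits are taken as $T\to\infty$, and the dependence of estimators on $T$ is suppressed. For maps that are not Borel measurable, probabilities and expectations are understood as outer ones. I use two standard facts about a sequence $X_T\to_dX$ in a metric space (van der Vaart 1998, Theorems 18.10 and 18.11).

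- *Continuous mapping theorem.* If a map $\varphi$ into a metric space is continuous at every point of a set containing all values of $X$, then $\varphi(X_T)\to_d\varphi(X)$.
- *Slutsky's lemma.* If $Y_T\to_pc$ for a constant $c$, then $(Y_T,X_T)\to_d(c,X)$. If the distance from $X_T'$ to $X_T$ is $o_p(1)$, then $X_T'\to_dX$.

In particular, a statistic need only be defined on events whose probability tends to one.

## 3 Asymptotic Theory

### 3.1 Triangular Base Operators

Two matrix multiplications identify the corners mentioned in the Introduction. Suppose that $\Gamma$ surrounds $\sigma(A)$, let $g$ be holomorphic on $D$, and let $[\,\cdot\,]_{12}$ denote the upper right block.

First, for any $B,C\in\mathcal L(\mathbb H)$,

$$
S\begin{pmatrix}B&0\\0&C\end{pmatrix}S^{-1}
=\begin{pmatrix}B&r_T(B-C)\\0&C\end{pmatrix},
\qquad\text{where }
S=\begin{pmatrix}I&-r_TI\\0&I\end{pmatrix}.
\tag{3}
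$$

Thus $\widehat M=S\operatorname{diag}(\widehat A,A)S^{-1}$, and its resolvent is $S\operatorname{diag}(R_{\widehat A},R_A)S^{-1}$. If $\Gamma$ surrounds $\sigma(\widehat A)$, it therefore surrounds $\sigma(\widehat M)$, and (2) gives $g(\widehat M)=S\operatorname{diag}(g(\widehat A),g(A))S^{-1}$. By (3) again,

$$
[g(\widehat M)]_{12}=r_T\big(g(\widehat A)-g(A)\big).
\tag{4}
$$

Second, for any $\Xi\in\mathcal L(\mathbb H)$ and $z\notin\sigma(A)$,

$$
(zI-M)^{-1}=\begin{pmatrix}R_A(z)&R_A(z)\,\Xi\,R_A(z)\\0&R_A(z)\end{pmatrix},
$$

as one checks by multiplying on either side. So $\Gamma$ surrounds $\sigma(M)$, however large $\Xi$ is, and

$$
[g(M)]_{12}=\frac1{2\pi i}\oint_\Gamma g(z)R_A(z)\,\Xi\,R_A(z)\,\mathrm dz.
\tag{5}
$$

### 3.2 The Limit Theorem for FSCA

Passing from (4) to (5) by continuity gives the result. Part (b) is Theorem 1 of Hu (n.d.).

**Theorem 1.** *Let $A\in\mathcal L(\mathbb H)$, let $\Gamma$ surround $\sigma(A)$, and let $f$ be holomorphic on $D$. Let $\widehat A$ be a consistent estimator of $A$ such that $r_T(\widehat A-A)\to_d\Xi$ for an increasing sequence of positive numbers $r_T$. Let $f_T$ be holomorphic on $D$ and possibly random, and set*

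$$
Z=\frac1{2\pi i}\oint_\Gamma f(z)(zI-A)^{-1}\,\Xi\,(zI-A)^{-1}\,\mathrm dz.
$$

*(a) If $\|f_T-f\|_\Gamma=o_p(1)$, then $r_T\big(f_T(\widehat A)-f_T(A)\big)\to_dZ$.*

*(b) If $\|f_T-f\|_\Gamma=o_p(r_T^{-1})$, then $r_T\big(f_T(\widehat A)-f(A)\big)\to_dZ$.*

Some comments on the statement follow.

1. Consistency is a standing assumption in Section 4.1 of Hu (n.d.), and it is automatic by Slutsky's lemma when $r_T\to\infty$. For bounded $r_T$ it cannot be omitted. The scalars $A=0$ and $\widehat A=1$, with $r_T=T/(T+1)$ and $f_T(z)=f(z)=z^2$, give the limit $1$ while $Z=0$.
2. The operators need not be compact or self-adjoint, $\Xi$ need not be Gaussian, and $f_T$ may depend on $\widehat A$ in any way. The set $D$ may be disconnected, as it must be when $f$ is the indicator function defining a nontrivial eigenprojection.
3. Part (a) imposes no rate on $f_T$. The rate in part (b) serves only to move the center from $f_T(A)$ to $f(A)$.

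### 3.3 Convergence in the Hilbert–Schmidt Norm

Central limit theorems for sample covariance operators usually hold in the Hilbert–Schmidt norm $\|\cdot\|_{HS}$. The same proof preserves this stronger mode of convergence.

**Theorem 2.** *In Theorem 1(a), suppose also that $\widehat A-A$ is Hilbert–Schmidt and that $r_T(\widehat A-A)\to_d\Xi$ in the Hilbert–Schmidt norm. Then the conclusion of (a) holds in that norm. So does the conclusion of (b) when $f_T=f$.*

Some restriction on $f_T$ is necessary in the last sentence. The choice $f_T=f+r_T^{-2}$ adds $r_T^{-1}I$ to the statistic in (b), and this operator is not Hilbert–Schmidt in infinite dimensions.

## 4 Discussion

A proof by linearization must also keep $\sigma(\widehat A)$ inside $\Gamma$ and control the resolvent of $\widehat A$ on $\Gamma$, where the hypothesis on $f_T$ is imposed. That is the content of Lemma 1. It must then show that the linearization error of the resolvent is of smaller order uniformly on $\Gamma$, integrate this bound, and show that the error stays negligible after multiplication by $r_T$. These steps are present whether the delta method is cited or carried out by hand.

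Here they are replaced by the two matrix multiplications of Section 3.1. Identity (4), which extends the usual resolvent identity to every $g$, moves $r_T$ inside the argument of the function and leaves no error term. Weakly and strongly dependent data are thereby handled by one principle, the continuous mapping theorem. The argument is qualitative, so finite-sample error bounds still call for expansions such as those cited in the Introduction.

## SUPPLEMENTARY MATERIAL

**Proof of Lemma 1.** Let $K$ consist of the points of $\Gamma$ and all points about which its winding number is not one. Winding numbers are locally constant off $\Gamma$, so $K$ is closed. By definition, $B\in\mathcal A_\Gamma$ exactly when $\sigma(B)\cap K=\varnothing$.

For such a $B$, the resolvent $R_B$ is continuous on $K$ and vanishes at infinity, so it is bounded on $K$. For $z\in K$,

$$
zI-C=(zI-B)\big(I-R_B(z)(C-B)\big).
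$$

As $C\to B$, the last factor tends to $I$ uniformly on $K$. It is therefore invertible on all of $K$ for $C$ near $B$, and its inverse tends to $I$ uniformly. Hence $C\in\mathcal A_\Gamma$ for $C$ near $B$, and $R_C\to R_B$ uniformly on $\Gamma$. If also $h\to g$ in $C(\Gamma)$, then $hR_C\to gR_B$ uniformly on $\Gamma$, so $\Phi(h,C)\to\Phi(g,B)$. ∎

**Proof of Theorem 1.** (a) Since $f_T\to_pf$ in $C(\Gamma)$ and $\widehat A\to_pA$, Slutsky's lemma gives $(f_T,\widehat M)\to_d(f,M)$. By Section 3.1, $\Gamma$ always surrounds $\sigma(M)$. Lemma 1 thus shows that $\Phi$ is continuous at every value of $(f,M)$. The continuous mapping theorem and (5) yield

$$
[\Phi(f_T,\widehat M)]_{12}\to_d[\Phi(f,M)]_{12}=Z.
$$

By consistency and the openness in Lemma 1, $\Gamma$ surrounds $\sigma(\widehat A)$ with probability tending to one. On that event, the left side equals $r_T(f_T(\widehat A)-f_T(A))$ by (4).

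(b) Since $r_T\ge r_1>0$, part (a) applies. The statistics in (b) and (a) differ by $\Phi(r_T(f_T-f),A)$, which tends in probability to $\Phi(0,A)=0$ by Lemma 1. Slutsky's lemma completes the proof. ∎

**Proof of Theorem 2.** Let $\mathcal A$ consist of the matrices

$$
N=\begin{pmatrix}B&X\\0&C\end{pmatrix},\qquad B,C\in\mathcal L(\mathbb H),\quad X\text{ Hilbert–Schmidt},
$$

with norm $\max(\|B\|,\|C\|)+\|X\|_{HS}$. The inequality $\|BXC\|_{HS}\le\|B\|\,\|X\|_{HS}\,\|C\|$ makes $\mathcal A$ a unital Banach algebra.

For $z\notin\sigma(B)\cup\sigma(C)$, the inverse of $zI-N$ is upper triangular, with diagonal entries $R_B(z)$, $R_C(z)$ and corner $R_B(z)XR_C(z)$. It thus lies in $\mathcal A$. So $N\in\mathcal A_\Gamma$ whenever $\Gamma$ surrounds $\sigma(B)\cup\sigma(C)$. The integral (2) then has the same value in $\mathcal A$ as in $\mathcal L(\mathbb H\oplus\mathbb H)$, because the norm of $\mathcal A$ dominates the operator norm. Hence (4) and (5) remain valid.

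Now $(f_T,\widehat M)\to_d(f,M)$ in $C(\Gamma)\times\mathcal A$, and $N\mapsto[N]_{12}$ is continuous from $\mathcal A$ to the Hilbert–Schmidt operators. The proof of Theorem 1(a) therefore applies unchanged. When $f_T=f$, the statistics in (a) and (b) coincide. ∎

## References

Bae, E. & Polonik, W. (2026), 'First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices', arXiv:2602.00999.

Cupidon, J., Gilliam, D. S., Eubank, R. & Ruymgaart, F. (2007), 'The delta method for analytic functions of random operators with application to functional data', *Bernoulli* **13**(4), 1179–1194.

Gilliam, D. S., Hohage, T., Ji, X. & Ruymgaart, F. (2009), 'The Fréchet derivative of an analytic function of a bounded operator with some applications', *International Journal of Mathematics and Mathematical Sciences* **2009**, Article ID 239025.

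Helton, J. W., Klep, I. & McCullough, S. (2011), 'Proper analytic free maps', *Journal of Functional Analysis* **260**(5), 1476–1490.

Higham, N. J. (2008), *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia.

Hu, B. (n.d.), 'Asymptotics of functional spectral component analysis', Manuscript, Department of Economics, Indiana University.

Kaliuzhnyi-Verbovetskyi, D. S. & Vinnikov, V. (2014), *Foundations of Free Noncommutative Function Theory*, Mathematical Surveys and Monographs 199, American Mathematical Society.

Koltchinskii, V. (2017), 'Asymptotically efficient estimation of smooth functionals of covariance operators', arXiv:1710.09072.

Mathias, R. (1996), 'A chain rule for matrix functions and applications', *SIAM Journal on Matrix Analysis and Applications* **17**(3), 610–620.

Rudin, W. (1991), *Functional Analysis*, 2nd edn, McGraw-Hill.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.
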